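# A Sharp Threshold for Recovering the Common Support of Gaussian Sparse Signals with Designed Measurement Matrices

Claude

*Autonomous unpublished manuscript*

## Setup

There are $J$ sensors. Sensor $j$ holds a signal $x_j\in\mathbb R^N$ and reports $y_j=\Phi_jx_j$, where $\Phi_j$ is an $M\times N$ matrix with columns $\phi_{j,n}$. All signals vanish outside one set $\Omega$, uniformly distributed among the $K$-subsets of $[N]=\{1,\dots,N\}$. The nonzero coefficients are i.i.d. $\mathcal N(0,\sigma^2)$. A decoder that knows the matrices must find $\Omega$ exactly.

Sarvotham, Wakin, Baron, Duarte and Baraniuk [1] take the $\Phi_j$ to be Gaussian. They show that a one-stage algorithm succeeds as $J\to\infty$, even for $M=1$ (see also [2]). Ramesh, Murthy and Tyagi [3] asked whether about $K$ measurements in total suffice when $M<K$. For Gaussian matrices and $(\log K)^2\le M<K/2$ they proved that they do not: the required $J$ has order $(K/M)^2\log(K(N-K))$.

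We ask how many sensors are needed when the matrices may be chosen freely. One upper bound comes from group testing, since a row of zeros and ones reveals whether its support meets $\Omega$. This gives $JM=O(K\log N)$ [4]. A real measurement can carry arbitrarily many bits, however, and we know of no earlier lower bound for this noiseless model that covers all matrices. We determine the optimal $J$ up to a factor $1+o(1)$.

The $\Phi_j$ are arbitrary real matrices, fixed before any measurement is taken. The designer knows the sparsity basis, so we have taken it to be the standard one. Throughout,
$$1\le M\le K\le N/2,\qquad p=K/N,\qquad L=\ln K.$$
We let $K\to\infty$, with $M$ and $N$ depending on $K$ in any way, and we fix $\varepsilon\in(0,1)$.

## Recovery

For $r\ge0$ put $q_r=\Pr[\mathrm{Bin}(r,p)\ge M]$, and define
$$w_r=\min\Big\{1,\frac{\ln(1/q_r)}{L}\Big\},\qquad W=\sum_{r\ge0}w_r,\qquad J_*=\frac NW. \tag{1}$$
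Here $w_r=1$ when $q_r=0$. We also write
$$Q(t)=\Pr[\mathrm{Poisson}(t)\ge M],\qquad \gamma_M=\int_0^\infty\ln\frac1{Q(t)}\,dt .$$

Our matrices are built from a *ladder*. This is a list of *rungs* $c_r=\Lambda^{-r}v_r$, $0\le r<R$, where $\Lambda>1$ and the $v_r\in\mathbb R^M$ are unit vectors in general linear position. Every nonzero column will be a rung. Lemma 6 describes a map $\mathcal R$ that reads at most $M$ rungs off a measurement vector by successive projections. As in [1], the decoder has one stage. It computes
$$\theta_n=\frac1J\sum_{j=1}^J\mathbf 1\{\phi_{j,n}\in\mathcal R(y_j)\} \tag{2}$$
and returns the indices of the $K$ largest values.

**Theorem 1** *If $J\le(1-\varepsilon)J_*$, then for all matrices and all decoders the probability of recovering $\Omega$ tends to $0$, uniformly in these choices.*

**Theorem 2** *If $J\ge(1+\varepsilon)J_*$, then there are matrices for which the one-stage algorithm (2) recovers $\Omega$ from the noiseless measurements with probability tending to $1$.*

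The matrices of Theorem 2 have a dynamic range that grows with the problem. For fixed $M$ and polynomially large $N$, a fixed finite set of columns and a constant signal-to-noise ratio are enough.

**Theorem 3** *Fix $M$ and $C>1$. There are a ladder and a number $\eta>0$, depending only on $M,C,\varepsilon$, with the following property. If $N\le K^C$ and $J\ge(1+\varepsilon)K\ln K/\gamma_M$, then for suitable matrices built from this ladder, algorithm (2) recovers $\Omega$ with probability tending to $1$ when independent $\mathcal N(0,\eta^2\sigma^2)$ noise is added to every measurement.*

**Corollary 1** *The threshold has the following asymptotic forms.*

*(a) If $M$ is fixed, then*
$$\frac1{J_*}\sim\frac MN+\frac{\gamma_M}{K\ln K}.$$

*(b) If $M\to\infty$ and $N\ge K\ln K$, then*
$$J_*\sim\frac{2K\ln K}{M^2(1-s_*)^2},$$
*where $s_*\in(0,1)$ solves $s_*-1-\ln s_*=(\ln K)/M$. If moreover $M=o(\ln K)$, then $J_*\sim 2K\ln K/M^2$.*

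**Corollary 2** *Let $M=o(K)$. Recovery with probability tending to $1$ is possible from $JM=(1+o(1))K$ noiseless measurements in total if and only if $M/\ln K\to\infty$.*

**Remark 1** In case (b), and in case (a) when $N/(K\ln K)\to\infty$, the threshold is asymptotically independent of $N$. For example, $\gamma_1=\pi^2/6$.

**Remark 2** Theorem 1 also covers noisy measurements, because a decoder can add the noise itself. So the constant in Theorem 3 is optimal when $N/(K\ln K)\to\infty$. We prove no analogue of Theorem 3 for growing $M$.

**Remark 3** Knowing the basis is essential. Suppose that $M\le K/2$ and that the matrices must work for every orthonormal sparsity basis $\Psi$, revealed only to the decoder. Take $\Psi$ Haar distributed and, without loss of generality, $\operatorname{rank}\Phi_j=M$. The row space of $\Phi_j\Psi$ is then distributed like that of a Gaussian matrix $G$. Hence
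$$I(\Omega;y_j\mid\Psi)\le E\,D\big(\mathcal N(0,G_\Omega G_\Omega^T)\,\|\,\mathcal N(0,KI)\big)=\tfrac12\sum_{i=0}^{M-1}E\ln\frac K{\chi^2_{K-i}}=O(M^2/K).$$
The sensors are independent given $(\Omega,\Psi)$, so the usual Fano argument forces $J$ to be at least of order $(K/M)^2\ln(N/K)$.

## Proof of Theorem 1

We begin with an outline. Each sensor has a total leverage of at most $M$ to share among the members of $\Omega$. A majorization argument shows that no matrix shares it better than a strict priority order. Below $J_*$, many members therefore receive little leverage, and they can be exchanged for other indices at little cost in likelihood.

The use of a correlation inequality to find hidden items comes from lower bounds for Boolean group testing [5, 6], which were made sharp in [7, 4]. Here leverage scores take the place of test incidences.

A *$\lambda$-random subset* contains each element independently with probability $\lambda$. We use three standard facts about such a set $T$ [8]. First, nonnegative increasing functions satisfy $E\prod_jF_j(T)\ge\prod_jEF_j(T)$ (Harris). Next, with $\Delta_n=F(T\cup n)-F(T\setminus n)$, Russo's formula and the Efron–Stein inequality give
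$$\frac d{d\lambda}EF(T)=\sum_nE\Delta_n,\qquad \operatorname{Var}F(T)\le\lambda\sum_nE\Delta_n^2. \tag{3}$$

From now on $\sigma=1$ and $K$ is large. For $S\subset[N]$ and $n\in[N]$, let
$$\Sigma_j(S)=\sum_{l\in S}\phi_{j,l}\phi_{j,l}^T,\qquad \tau_{j,n}(S)=\phi_{j,n}^T\,\Sigma_j(S\cup n)^+\phi_{j,n},$$
where $+$ denotes the pseudoinverse. The leverage score $\tau_{j,n}(S)$ does not depend on whether $n\in S$. It is the least $\|c\|^2$ such that $\sum_{l\in S\cup n}c_l\phi_{j,l}=\phi_{j,n}$. It therefore lies in $[0,1]$ and is nonincreasing in $S$.

The matrix $\Pi_j=(\phi_{j,n}^T\Sigma_j(S)^+\phi_{j,l})_{n,l\in S}$ is an orthogonal projection. Taking its trace,
$$\sum_{n\in S}\tau_{j,n}(S)=\operatorname{rank}\Sigma_j(S)\le M. \tag{4}$$
Finally, define
$$d_n(S)=\sum_j\tau_{j,n}(S),\qquad h_n(S)=\prod_j\big(1-\tau_{j,n}(S)\big),\qquad Z(S)=\sum_{n\in S}h_n(S).$$

**Lemma 1** *We have $\max\{M,\frac M{3pL}\}\le W\le\frac K{K-1}\cdot\frac Mp$. In particular, $K-1\le MJ_*\le3KL$.*

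*Proof of Lemma:* For $r<M$ we have $w_r=1$. For $r\le M/(2p)$, Markov's inequality gives $q_r\le1/2$, so $w_r\ge(\ln2)/L$. This proves the lower bounds.

Let $X$ be the time of the $M$th success in Bernoulli($p$) trials, so that $1-q_r=\Pr[X>r]$. Convexity of $\ln(1/q)$ on $[1/K,1]$ gives
$$w_r\le\frac K{K-1}(1-q_r). \tag{5}$$
Now sum over $r$ and use $EX=M/p$. ∎

**Lemma 2** *For $n\notin S$, $\;0\le Z(S\cup n)-Z(S)\le1+d_n(S)$.*

*Proof of Lemma:* The difference equals $h_n(S)+\sum_{l\in S}[h_l(S\cup n)-h_l(S)]$. Each bracket lies between $0$ and $\sum_j[\tau_{j,l}(S)-\tau_{j,l}(S\cup n)]$. By (4),
$$\sum_{l\in S}[\tau_{j,l}(S)-\tau_{j,l}(S\cup n)]=\operatorname{rank}\Sigma_j(S)-\operatorname{rank}\Sigma_j(S\cup n)+\tau_{j,n}(S)\le\tau_{j,n}(S).$$
Summing over $j$ finishes the proof. ∎

Let $\psi(a)=\ln(1/a)$ on $[e/K,1]$ and $\psi(a)=L-Ka/e$ on $[0,e/K]$. This function is convex, decreasing and differentiable, and $0\le\psi(a)\le\min\{L,\ln(1/a)\}$. Whenever $\psi(a)\le L-1$, we have $\psi(a)=\ln(1/a)$.

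**Lemma 3** *Let $T$ be a $\lambda$-random subset of $G\subset[N]$, with $0<\lambda\le p$, and let $a_{j,n}=1-E\tau_{j,n}(T)$. Then for every $j$,*
$$\sum_{n\in G}\psi(a_{j,n})\le\frac p\lambda\,WL.$$

*Proof of Lemma:* Put $\tilde q_r=\Pr[\mathrm{Bin}(r,\lambda)\ge M]$. For any $k$-subset $\Gamma$ of $G$, Equation (4) gives
$$\lambda\sum_{n\in\Gamma}a_{j,n}=E\sum_{n\in\Gamma\cap T}\big(1-\tau_{j,n}(T)\big)\ge E\big(|\Gamma\cap T|-M\big)_+=\lambda\sum_{r<k}\tilde q_r .$$
The last equality counts the successes that have at least $M$ earlier successes.

Sort the $a_{j,n}$ as $a_0\le a_1\le\cdots$. We have just shown that all partial sums of $a_r-\tilde q_r$ are nonnegative. The numbers $-\psi'(a_r)$ are nonnegative and nonincreasing. By convexity and summation by parts,
$$\sum_{r<|G|}[\psi(a_r)-\psi(\tilde q_r)]\le\sum_{r<|G|}\psi'(a_r)(a_r-\tilde q_r)\le0 .$$

By thinning, $\tilde q_r=\sum_s\Pr[\mathrm{Bin}(r,\lambda/p)=s]\,q_s$. Also $\sum_r\Pr[\mathrm{Bin}(r,\lambda/p)=s]=p/\lambda$ for each $s$. Jensen's inequality now gives
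$$\sum_r\psi(\tilde q_r)\le\frac p\lambda\sum_s\psi(q_s)\le\frac p\lambda WL.\qquad∎$$

**Lemma 4** *If $J\le(1-\varepsilon)J_*$, then $Z(\Omega)\ge K^{\varepsilon/5}$ with probability $1-o(1)$.*

*Proof of Lemma:* Let $\delta=\varepsilon/8$. We first set aside the indices that have a large total leverage. Let $S_0$ be a $\delta p$-random subset of $[N]$. By (4) and Lemma 1,
$$\sum_{n=1}^NEd_n(S_0)=\frac1{\delta p}E\sum_{n\in S_0}d_n(S_0)\le\frac{JM}{\delta p}\le\frac{3NL}\delta .$$
Put $G=\{n\notin S_0:d_n(S_0)\le L^2\}$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ we have $|S_0|\le\frac32\delta K$ and $|G|\ge(1-\delta)N$. Fix such an $S_0$.

Let $T_\lambda$ be a $\lambda$-random subset of $G$. Set
$$F_\lambda=Z(S_0\cup T_\lambda),\quad m(\lambda)=EF_\lambda,\quad \lambda_0=(1-3\delta)p,\quad\lambda_1=(1-2\delta)p .$$
Apply Lemma 3 at $\lambda_0$. The average of $\sum_j\psi(a_{j,n})$ over $n\in G$ is at most
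$$\frac{(1-\varepsilon)L}{1-4\delta}\le(1-\varepsilon/2)L.$$
So at least $\varepsilon|G|/4$ indices satisfy $\sum_j\psi(a_{j,n})\le(1-\varepsilon/4)L\le L-1$. For each of them, Harris's inequality gives
$$Eh_n(T_{\lambda_0})\ge\prod_ja_{j,n}\ge K^{-1+\varepsilon/4}.$$
Since $Z$ is increasing,
$$m(\lambda_0)\ge\lambda_0\sum_{n\in G}Eh_n(T_{\lambda_0})\ge\frac\varepsilon8K^{\varepsilon/4}.$$

On the other hand, $m(\lambda_1)\le|S_0|+\lambda_1N\le K$ and $\ln(\lambda_1/\lambda_0)\ge\delta$. Apply the mean value theorem to $\ln m$ as a function of $\ln\lambda$. It yields a $\lambda\in[\lambda_0,\lambda_1]$ with $\lambda m'(\lambda)\le(L/\delta)m(\lambda)$. By Lemma 2 and the choice of $G$, every increment of $F_\lambda$ lies in $[0,1+L^2]$. Thus (3) gives
$$\operatorname{Var}F_\lambda\le(1+L^2)\lambda m'(\lambda)\le(1+L^2)(L/\delta)\,m(\lambda).$$
By Chebyshev's inequality, $F_\lambda\ge m(\lambda)/2\ge K^{\varepsilon/5}$ with probability $1-o(1)$. By monotonicity, $F_{\lambda_1}\ge K^{\varepsilon/5}$ with probability $1-o(1)$ as well.

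Finally, $S_0\cup T_{\lambda_1}$ can be realized inside a $(1-\delta)p$-random subset of $[N]$. That subset has at most $K$ elements with probability $1-o(1)$, and random completion then turns it into a uniform $K$-set. Monotonicity of $Z$ gives the claim. ∎

Let $f_S$ be the density of $(y_1,\dots,y_J)$ when the support is $S$, taken with respect to the sum of these laws over all $S\subset[N]$.

**Lemma 5** *Let $|S|=K$, and put $u_n=\sqrt{h_n(S)}$ for $n\in S$. There are functions $U_n$ of the data, with values in $[0,1]$, such that almost everywhere*
$$f_S\ge u_nf_{S\setminus n}\qquad\text{and}\qquad f_{S\setminus n}\ge U_nf_S. \tag{6}$$
*Under $f_S$, for every $\Gamma\subset S$, the sum $\sum_{n\in\Gamma}U_n$ has mean $\mu=\sum_{n\in\Gamma}u_n$ and variance at most $(1+2L)\mu+2L$.*

*Proof of Lemma:* We suppress the argument $S$. If $u_n=0$, take $U_n=0$. Otherwise set
$$\xi_{j,n}=\phi_{j,n}^T\Sigma_j^+y_j,\qquad U_n=\exp\Big(-\frac12\sum_j\frac{\xi_{j,n}^2}{1-\tau_{j,n}}\Big).$$
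Whiten $y_j$ on the range of $\Sigma_j$. Deleting $n$ then changes the covariance from $I$ to $I-vv^T$, where $\|v\|^2=\tau_{j,n}<1$. The ratio of the two Gaussian densities, multiplied over $j$, gives $u_nf_{S\setminus n}=U_nf_S$. This proves (6) and $EU_n=u_n$.

Let $n\ne l$ with $u_n,u_l>0$. For each $j$, the vector $(\xi_{j,n})_{n\in S}$ is centered Gaussian with covariance $\Pi_j$. A two-dimensional Gaussian integral for each $j$ gives
$$E[U_nU_l]=u_nu_l\prod_j\big(1-\Pi_j(n,l)^2\big)^{-1/2}.$$
Since $E[U_nU_l]\le u_n$, it follows that
$$\operatorname{Cov}(U_n,U_l)=E[U_nU_l]\Big(1-\prod_j\sqrt{1-\Pi_j(n,l)^2}\Big)\le u_n\sum_j\Pi_j(n,l)^2 .$$
As $\sum_l\Pi_j(n,l)^2=\tau_{j,n}$, the variance of the sum is at most $\sum_{n\in\Gamma}u_n(1+d_n)$. Lastly, $u_n\le e^{-d_n/2}$, so $u_nd_n\le2u_n\ln(1/u_n)\le2L(u_n+1/K)$. ∎

### Exchanging one index

For $|S|=K-1$, let $H(S)=\sum_{l\notin S}\sqrt{h_l(S)}$. Apply Lemma 5 to $\Omega$, with
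$$\Gamma=\{n\in\Omega:H(\Omega\setminus n)\ge2\}.$$
Double counting gives
$$E\sum_{n\in\Omega\setminus\Gamma}u_n=\binom NK^{-1}\sum_{|S|=K-1}H(S)\mathbf 1\{H(S)<2\}\le\frac{2K}{N-K+1}\le2 .$$
Since $u_n\ge h_n(\Omega)$, Lemma 4 shows that $\mu\ge K^{\varepsilon/5}/2$ with probability $1-o(1)$. By Lemma 5 and Chebyshev's inequality, with probability $1-o(1)$,
$$\sum_{n\in\Gamma}U_n\ge t:=K^{\varepsilon/5}/4 .$$

For $n\in\Gamma$, the two inequalities in (6) give
$$\sum_{l\notin\Omega}f_{(\Omega\setminus n)\cup l}\ge\big(H(\Omega\setminus n)-u_n\big)f_{\Omega\setminus n}\ge U_nf_\Omega .$$
Different pairs $(n,l)$ produce different sets. Hence the event $\{\sum_{|S|=K}f_S\ge tf_\Omega\}$ has probability $1-o(1)$. On this event the true support has posterior probability at most $1/t$. Every decoder therefore succeeds with probability at most $1/t+o(1)$. None of the bounds depended on the matrices, so Theorem 1 follows.

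## Proof of Theorem 2

We first show that a sensor can report the first $M$ members of $\Omega$ in any ordered list of indices. For a $p$-random support, a member at position $r$ of the list (counting from $0$) goes unreported with probability $q_r$. We then give each index a set of positions whose $q_r$ multiply to slightly less than $1/K$.

Several ingredients are borrowed. Tests that return the first defective item of a list were introduced in [9], and [10] shows that about $K\ln K$ random lists suffice in that model. Signalling through the order of magnitude of an amplitude is familiar from noncoherent communication [11]. The pairing in Lemma 7 is the classical method for packing items with a decreasing size density [12]. The final design is a random lift, as in protograph codes [13].

**Lemma 6** *Given $M$, $R$ and $0<x_-<x_+$, there are a ladder, a number $\nu>0$ and a map $\mathcal R$ with the following property. Let $y=\sum_{r<R}z_rc_r+e$, where $\|e\|\le\nu$ and each nonzero $z_r$ has magnitude in $[x_-,x_+]$. Then $\mathcal R(y)$ consists of the first $M$ rungs with $z_r\neq0$, or of all such rungs if there are fewer.*

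*Proof of Lemma:* Let $\kappa\in(0,1]$ be the least distance from a vector $v_r$ to the span of at most $M-1$ others. Set
$$\Lambda=1+\frac{8x_+}{\kappa x_-},\qquad \nu=\frac{\kappa x_-}4\Lambda^{-R}.$$
The intervals $I_r=\Lambda^{-r}[\kappa x_-/2,\,2x_+]$ are disjoint and lie above $\nu$.

Suppose that the first $i<M$ rungs with nonzero coefficients are known. Project $y$ onto the orthogonal complement of their span. If no such rung remains, the projection has norm at most $\nu$. If the next one is $c_r$, its term contributes a vector with norm in $\Lambda^{-r}[\kappa x_-,x_+]$. The later terms and $e$ contribute at most $\frac38\kappa x_-\Lambda^{-r}$. So the norm of the projection lies in $I_r$, which identifies $r$.

The map $\mathcal R$ repeats this step at most $M$ times, and stops if the norm lies in no $I_r$. ∎

Take $x_-=(JK)^{-2}$ and $x_+=JK$. With probability $1-o(1)$, all $JK$ coefficients have magnitudes in this range. Given a list for sensor $j$, put $\phi_{j,n}=c_r$ if $n$ first occurs at position $r$, and $\phi_{j,n}=0$ if $n$ does not occur. Positions may be left empty.

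Call $n\in S$ *missed* if, in every list containing $n$, at least $M$ distinct members of $S$ precede it. By Lemma 6, $\theta_n=0$ for $n\notin\Omega$, and $\theta_n>0$ for each member of $\Omega$ that is not missed. It remains to find lists for which, with probability $1-o(1)$, no member of $\Omega$ is missed. Surplus sensors are given the zero matrix.

Put $\delta=\varepsilon/8$, $A=\lceil L\rceil$ and $D=2L^3$. A *slot* is a pair $(a,r)$ with $1\le a\le A$ and $r\ge0$.

**Lemma 7** *There are $B$ disjoint sets of slots, called bins, with $(1-3\delta)AW\le B\le AW$, such that each bin $b$ has at most $D$ slots and*
$$\prod_{(a,r)\in b}q_r\le K^{-1-\delta}.$$

*Proof of Lemma:* Give slot $(a,r)$ the size $g_r=\ln(1/q_r)/((1+\delta)L)$. We need bins of total size at least $1$. Note that
$$\frac{w_r}{1+\delta}\le\min\{1,g_r\}\le w_r,$$
which implies $B\le AW$. Each slot with $g_r\ge1$ forms a bin by itself.

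*Discarding tiny slots.* Discard the positions with $g_r<L^{-3}$. From (5) and $EX^2\le2(M/p)^2$ we get $w_r\le4(M/p)^2/(r+1)^2$. For each $a$, the discarded size is therefore at most
$$\int_0^\infty\min\{L^{-3},4(M/p)^2t^{-2}\}\,dt=4L^{-3/2}M/p .$$
This is $o(W)$ by Lemma 1.

*Making the class counts monotone.* Fix $k$ with $2^{1-k}\le\delta$, and let $m=4^k$. For $1\le s<m$, *class $s$* consists of the positions with $s/m\le g_r<(s+1)/m$.

The negative binomial distribution is log-concave, and hence so is its distribution function $q_r$. The linear interpolation of $g$ on $[M,\infty)$ is thus convex and decreases to $0$. Consequently the length $\ell_s$ of the interval on which it lies in $[s/m,(s+1)/m)$ is nonincreasing in $s$. Discard at most one position from each class, so that exactly $\lfloor\ell_s\rfloor$ remain.

This also costs $o(W)$ for each $a$. Indeed, the cost is at most $m$, and it is zero unless $g_M\ge1/m$. In that case $M\ln(1/p)\ge L/m$, so either $M\ge\sqrt L$ or $1/p\ge e^{\sqrt L/m}$. Lemma 1 then gives $W\ge\sqrt L$ for large $K$.

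*Pairing.* Take $h=m,m/2,\dots,2^{k+1}$ in turn. At the start of step $h$, only classes $s<h$ remain, and their slot counts $n_s$ are nonincreasing. Pair each slot of class $s>h/2$ with one of class $h-s$, forming a parcel of nominal size $h/m$. Let each slot of class $h/2$ be a parcel of nominal size $h/(2m)$. The remaining counts $n_s-n_{h-s}$, for $s<h/2$, are again nonnegative and nonincreasing.

Each parcel has nominal size $2^{-i}$ for some $0\le i\le k$. Its true size lies between $2^{-i}$ and $2^{-i}+2/m\le(1+\delta)2^{-i}$. Join $2^i$ parcels of nominal size $2^{-i}$ to make a bin. All slots not placed in parcels have size below $2^{-k}$. Fill further bins with them greedily, closing a bin when its size reaches $1$.

These bins have sizes in $[1,1+\delta]$, so each has at most $D$ slots. The size left over is at most $2(k+2)=o(AW)$. Therefore $B\ge(1-o(1))AW/(1+\delta)^2\ge(1-3\delta)AW$. ∎

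### The lists when $M\ge L^2$

Take $J=\lceil(1+\varepsilon)J_*\rceil$ and split $[N]$ into $J$ nearly equal lists. By Lemma 1, the expected number of members of $\Omega$ in a list is at most $K/J+1\le M/(1+\varepsilon/2)$. The Chernoff bound holds for sampling without replacement [14]. So a given list has more than $M$ members with probability at most $e^{-cM}$, where $c=c(\varepsilon)>0$. Since $Je^{-cM}\to0$, with probability $1-o(1)$ no member is missed.

### The lists when $M<L^2$

Take the bins of Lemma 7 and put $P=\lceil N/B\rceil$. Lemma 1 gives
$$P\ge K/(3L^3),\qquad N\le BP\le2N,\qquad AP\le(1+\varepsilon)J_* .$$
Add dummy indices to reach a total of $BP$. Label the indices by pairs $(b,v)$, where $b$ is a bin and $v\in[P]$. Label the sensors by pairs $(a,u)\in[A]\times[P]$. For each slot $(a,r)$ of each bin $b$, choose an independent uniform permutation $\pi_{a,r}$ of $[P]$. Position $r$ in the list of sensor $(a,u)$ holds the index $(b,\pi_{a,r}(u))$.

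Let $S$ be a $p$-random set of indices, and condition on $n=(b,v)\in S$. Order the slots of $b$ as $(a_1,r_1),\dots,(a_d,r_d)$ with $r_1\le\dots\le r_d$. We explore them in this order. At step $i$ we do the following.

1. Reveal the sensor $(a_i,\pi_{a_i,r_i}^{-1}(v))$.
2. Reveal its entries at positions below $r_i$.
3. Test these entries for membership in $S$, stopping once $M$ distinct members are found.

If $n$ is missed, every step finds $M$ members.

Because of the ordering, $\pi_{a_i,r_i}$ has not been examined before step $i$. So the sensor has been visited earlier with conditional probability at most $D/P$. In a new sensor, each entry is uniform over at least $P-D$ indices. At most $1+DM$ members of $S$ are known, and the bin of each has at most $D$ slots. Thus the conditional probability of meeting an old sensor or a known member is at most
$$\zeta=\frac DP+\frac{(1+DM)D}{P-D}=O(L^{11}/K).$$
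At step $1$ this probability is zero, since $r_1$ is the least position in $b$.

If neither event occurs, the $M$ members must come from at most $r_i$ untested indices. This has conditional probability at most $q_{r_i}$. Hence
$$\Pr[n\text{ is missed}\mid n\in S]\le q_{r_1}\prod_{i=2}^d\min\{1,q_{r_i}+\zeta\}.$$
If $d\ge2$ and $q_{r_2}\le K^{-2/3}$, the first two factors give a bound of $2K^{-4/3}$. Otherwise Lemma 7 bounds the product by $(1+\zeta K^{2/3})^DK^{-1-\delta}$. In both cases it is at most $2K^{-1-\delta}$. So $S$ has a missed member with probability at most $4K^{-\delta}$.

Having a missed member is an increasing property of $S$. With probability at least $1/2$, the set $S\cap[N]$ has at least $K$ elements, and a random $K$-subset of it is then uniform. So $\Omega$ has a missed member with probability at most $8K^{-\delta}$. Some fixed choice of the permutations does at least as well, which proves Theorem 2.

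## Proof of Theorem 3

We now let many indices share a rung, so that a ladder of bounded length suffices. This creates false reports, which the average in (2) removes.

Let $\delta=\varepsilon/8$. The function $\ln(1/Q)$ is decreasing and integrable, so we can choose $\beta>0$ and an integer $\ell$ with
$$I:=\sum_{i=1}^\ell\ln\frac1{Q(i\beta)}\ge(1-\delta)\frac{\gamma_M}\beta .$$
Let $\mathsf H$ be the binary entropy in nats. Choose $\omega\in(0,1/2)$, and then $\rho\in(0,1/2)$, so small that
$$(1-\omega)(1-\delta)I-\mathsf H(\omega)\ge(1-2\delta)I,\qquad e^{-I}+2\rho\le e^{-(1-\delta)I},\qquad 2(2\rho)^{\omega/\ell}\le e^{-(C+1)I}. \tag{7}$$
The ladder will have $\ell$ consecutive *levels* of $s=\lceil\ell\beta/\rho\rceil$ rungs each.

We use $t=\lceil(1+3\delta)L/I\rceil$ groups of $P=\lceil K/\beta\rceil$ sensors. For large $K$, we have $tP\le(1+\varepsilon)KL/\gamma_M$. In each group and for each level, every index independently picks a uniform sensor and a uniform rung of that level. That rung becomes its column in that sensor. If an index picks one sensor at several levels, the earliest level is used. All other columns are zero.

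Fix $\Omega$, so that the groups are independent. Given the matrices, a sensor observes $\sum_rz_rc_r+e$. Here $z_r\sim\mathcal N(0,k_r)$, and $k_r$ is the number of members of $\Omega$ on rung $r$. Call the sensor *faulty* if $\|e\|>\nu$, or if $|z_r|\notin[x_-,x_+]$ for some $r$ with $k_r\ge1$.

Conditionally on the choices of any one index $n$, we have $E\sum_rk_r\le1+\ell\beta$. So a given sensor is faulty with conditional probability at most
$$(1+\ell\beta)(x_-+x_+^{-2})+M\eta^2/\nu^2 .$$
Choose $x_\pm$, then the ladder and $\nu$ from Lemma 6, and then $\eta$, to make this at most $\rho/\ell$. All these choices depend only on $M,C,\varepsilon$. Within one group, $n$ picks a faulty sensor with probability at most $\rho$.

We say that $n$ *scores* in a group if some sensor of that group contributes to $\theta_n$.

### Statistics of $\theta_n$ when $n\notin\Omega$

The index $n$ can score only if it picks a faulty sensor, or shares both a sensor and a rung with a member of $\Omega$. This has probability at most $\rho+\ell K/(Ps)\le2\rho$. Each group contributes at most $\ell$ to $J\theta_n$. By (7),
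$$\Pr[J\theta_n\ge\omega t]\le2^t(2\rho)^{\omega t/\ell}\le K^{-C-1}.$$

### Statistics of $\theta_n$ when $n\in\Omega$

Consider one group. With probability $1-o(1)$, the $\ell$ sensors picked by $n$ are distinct. Let $X_i$ count the choices, made by other members of $\Omega$ at levels at most $i$, that fall on the sensor picked by $n$ at level $i$. These choices are independent, and each contributes to at most one $X_i$. By the Poisson limit theorem, $(X_1,\dots,X_\ell)$ converges to independent Poisson variables with means $\beta,2\beta,\dots,\ell\beta$.

If $X_i<M$ and the corresponding sensor is not faulty, then $n$ scores by Lemma 6. So $n$ fails to score with probability at most $e^{-I}+\rho+o(1)\le e^{-(1-\delta)I}$. By (7),
$$\Pr[J\theta_n<\omega t]\le e^{t\mathsf H(\omega)}e^{-(1-\omega)(1-\delta)It}\le K^{-(1-2\delta)(1+3\delta)}=o(1/K).$$

Take a union bound over the $K$ members and the at most $K^C$ non-members. With probability $1-o(1)$, the level $\omega t/J$ separates the two sets of statistics. Averaging over $\Omega$ and fixing a good choice of matrices proves Theorem 3.

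## Proof of the Corollaries

For $rp<M<r$ we use the standard binomial estimates [15]
$$(8M)^{-1/2}e^{-r\,\mathrm{kl}(M/r,\,p)}\le q_r\le e^{-r\,\mathrm{kl}(M/r,\,p)}, \tag{8}$$
where $\mathrm{kl}$ is the binary relative entropy. For $r\ge M$, split the trials into $M$ blocks of length at least $r/(2M)$ and require a success in each. This gives
$$q_r\ge\big(1-e^{-rp/(2M)}\big)^M. \tag{9}$$
We may pass to subsequences throughout.

**Corollary 1(a).** We must show that $W\sim M+\gamma_M/(pL)$. If $p$ is bounded away from $0$, then (9) gives $W=M+O(1/L)$, as required. If $p\to0$, write
$$pL(W-M)=\int_{(M-1)p}^\infty\min\{L,\ln(1/q_{\lceil t/p\rceil})\}\,dt .$$
The integrand tends to $\ln(1/Q(t))$, and (9) supplies an integrable majorant. So the integral tends to $\gamma_M$.

**Corollary 2.** Recall that $MJ_*/K=M/(pW)$. Suppose that $M/L\to\infty$. For fixed $\delta>0$ and $r\le(1-\delta)M/p$, the Chernoff bound gives $q_r\le1/K$, so $w_r=1$. Together with Lemma 1, this shows that $J_*\sim K/M$. Theorem 2, with $\varepsilon$ decreasing slowly to $0$, gives sufficiency. Rounding $J$ up costs at most $M=o(K)$ measurements.

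Now suppose that $M\le cL$ along a subsequence. By Theorem 1, it is enough to show that $pW/M$ is bounded by a constant less than $1$ along a further subsequence. If $M$ is constant, part (a) gives $pW/M\le\frac12+o(1)$.

If $M\to\infty$, fix $\delta\in(0,1/4)$ with $16c\delta^2\le1/2$. Consider the positions with $1-2\delta\le rp/M\le1-\delta$. For these, $q_r=o(1)$ and
$$r\,\mathrm{kl}(M/r,p)\le\frac{(M-rp)^2}{rp(1-p)}\le16\delta^2M .$$
By (8), $w_r\le\frac12+o(1)$. So inequality (5) has slack at least $\frac12-o(1)$ at $(1+o(1))\delta M/p$ positions. Summing it gives $pW/M\le1-\delta/2+o(1)$.

**Corollary 1(b).** Here $pL\le1$. Let $f(v)=v-1-\ln v$ for $0<v\le1$, and $f(v)=0$ for $v>1$. Assume that $M/L\to c\in[0,\infty]$.

If $c=\infty$, we showed above that $J_*\sim K/M$, without using $M=o(K)$. This agrees with the claim, because then $(1-s_*)^2\sim2L/M$.

Let $c<\infty$. By (8) for $v<1$, and by Chebyshev's inequality for $v>1$,
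$$M^{-1}\ln(1/q_{\lceil vM/p\rceil})\to f(v).$$
By (9), the left side is at most $-\ln(1-e^{-v/2})$ whenever $\lceil vM/p\rceil\ge M$. Let $s=\lim s_*$, so that $f(s)=1/c$, with $s=0$ if $c=0$. Dominated convergence and integration by parts give
$$\frac{pL}{M^2}(W-M)\to\int_0^1\min\{1/c,f(v)\}\,dv=\int_s^1(1-v)\,dv=\frac{(1-s)^2}2 .$$
Since $pL/M\to0$, the same limit holds with $W$ in place of $W-M$. Substituting in $J_*=N/W$ completes the proof.
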